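\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}

\title{Sweeping Through Thin Layers in Rough Media: Polarized Waves,
Analytic LU Factorization, and the Kato Square Root Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In their optimal form, sweeping solvers for the Helmholtz equation all
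deliver the exact solution after one double sweep. They differ in the
field left by the forward sweep. We ask whether this field stays bounded
in the energy norm when the layers become arbitrarily thin. We work at
the continuous level in $\R^d$, with exact Dirichlet-to-Neumann operators
and bounded, measurable, uniformly elliptic coefficients.

With transparent conditions on both sides of each layer, the answer is
yes for every well-posed problem, also with complex and nonsymmetric
coefficients. The forward sweep converges, and on any slab the solution
operator splits into bounded right going, local and left going parts.
This extends the Kato square root theorem to media depending arbitrarily
on the sweeping variable. The proof is self-contained up to the dyadic
Carleson embedding theorem.

For the block LU sweep, symmetry matters. If the principal coefficient is
Hermitian and the half-space Dirichlet problems are uniformly well posed,
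the sweep converges, and the formal analytic LU factorization and its
Riccati equation hold in weak form. For a coercive problem with piecewise
constant nonsymmetric coefficients and a fixed smooth source, the forward
sweep over $J$ layers can instead grow faster than $J^{1/2-\varepsilon}$,
for any given $\varepsilon>0$.
\end{abstract}

\section{Introduction}

Many successful solvers for time-harmonic waves cut the domain into
layers and pass through them once in each direction. Examples are the
analytic incomplete LU and sweeping preconditioners \cite{GN,EY}, source
transfer \cite{CX}, the method based on single layer potentials
\cite{St}, and polarized traces \cite{ZD}. Gander and Zhang \cite{GZ}
identified all of them as double sweep optimized Schwarz methods. They
showed that one double sweep is exact if the Dirichlet-to-Neumann (DtN)
operator is used on the left of each layer, whichever well-posed
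condition is used on the right. They also interpreted the sweeps as a way
of integrating two one-way wave equations, obtained from a formal
factorization of the differential operator.

Exactness of the final result says nothing about the size of the
intermediate one. If the sweeps integrate one-way equations, then the
forward sweep should have a limit of finite energy as the layers become
thin. Does it have one in a medium without any smoothness, and does the
answer depend on the condition on the right?

We answer these questions for the two basic choices of that condition.
Throughout, the problem is posed in $\R^d$ at the continuous level, the
DtN operators are exact, and the coefficients are bounded, measurable and
uniformly elliptic.
\begin{enumerate}
\item[(i)] If the problem is well posed with stability constant $M$, then
the forward sweep with transparent conditions has norm at most
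$CM\log(2+k\ell)$. Here $k$ is the wavenumber, $\ell$ is the width of the
swept region, and $C$ depends only on the dimension and the coefficient
bounds. The number and the widths of the layers do not enter, and the
sweep converges as they become thin (Theorem~\ref{thm:main}).
\item[(ii)] If the principal coefficient is Hermitian and the half-space
Dirichlet problems are uniformly well posed, then the block LU sweep is
also uniformly bounded and convergent, and the analytic factorization of
\cite[Section~7]{GZ} holds in weak form (Theorem~\ref{thm:lu}).
\item[(iii)] Without the Hermitian assumption, (ii) fails for a coercive
problem in two dimensions with one material interface
(Theorem~\ref{thm:blow}).
\end{enumerate}
The main result is (i). A very special case of it, in which the medium
does not vary in the sweeping direction, is the Kato square root theorem
\cite{AHLMT}; see Corollary~\ref{cor:kato}.

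We first explain the question for matrices, and then fix the setting and
review earlier work. The proofs occupy
Sections~\ref{sec:local}--\ref{sec:lu}.

\section{Two fundamental forward sweeps}\label{sec:two}

Let $A\mathbf u=\mathbf f$ be block tridiagonal with $J$ blocks, and let
$A_{[j]}$ be its leading $j\times j$ block submatrix. The forward
substitution of the block LU factorization computes
\begin{equation}\label{eq:matlu}
 \mathbf v_j=\sum_{i\le j}\bigl(A_{[j]}^{-1}\bigr)_{ji}\,\mathbf f_i .
\end{equation}
This is the field in layer $j$ when a Dirichlet wall is placed
immediately to its right. If the wall is replaced by a transparent
condition, one obtains instead the field that the sources seen so far
generate in the entire medium,
\begin{equation}\label{eq:mattr}
 \mathbf w_j=\sum_{i\le j}\bigl(A^{-1}\bigr)_{ji}\,\mathbf f_i .
\end{equation}
The latter is denoted by $u_{j,1:j}$ in \cite[Section~8]{GZ}, where it is
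the common starting point for the methods of \cite{CX,St,ZD}.

Suppose all these inverses have norm at most $M$. Then \eqref{eq:matlu}
has norm at most $M\sqrt J$. For \eqref{eq:mattr}, we bisect the set of
layers repeatedly. The strictly lower triangular part of $A^{-1}$ becomes
a sum of $\lceil\log_2J\rceil$ matrices, each made of submatrices with
disjoint rows and columns. Hence
\begin{equation}\label{eq:log}
 \|\text{strictly lower triangular part of }A^{-1}\|
 \le M\lceil\log_2J\rceil .
\end{equation}
Neither bound survives the limit $J\to\infty$. To do better, one has to
use the differential equation.

\section{The Helmholtz equation in rough media}\label{sec:helm}

We write points of $\R^d$, $d\ge2$, as $(x,y)$, where $x\in\R$ is the
sweeping variable, and consider
\[
 \cL u:=-\dv(\alpha\nabla u)-qu,\qquad
 a(u,v):=\ip{\alpha\nabla u}{\nabla v}-\ip{qu}{v}.
\]
In the notation of \cite{GZ}, $q=\omega^2/\kappa$. We use
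$\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the $L^2$ inner product and norm.
A subscript $Q$ restricts them to a cube, and a subscript $I$, for an
interval $I$, to the slab $I\times\R^{d-1}$. The indicator function of
this slab is $\chi_I$.

Fix a reference wavenumber $k>0$, and let
$Du:=(\nabla u,ku)\in H:=L^2(\R^d;\C^{d+1})$. Every bounded antilinear
functional on $H^1(\R^d)$ is of the form $v\mapsto\ip{F}{Dv}$ with
$F\in H$. We assume the following.
\begin{enumerate}
\item[(A1)] The matrix $\alpha$ and the scalar $q$ are complex and
measurable, with $|\alpha|\le\Lambda$, $|q|\le\Lambda k^2$, and
$\operatorname{Re}\xi^*\alpha\xi\ge\lambda|\xi|^2$ for all $\xi\in\C^d$,
where $\lambda>0$.
\item[(A2)] For each $F\in H$ there is a unique $u\in H^1(\R^d)$ with
$a(u,v)=\ip{F}{Dv}$ for all $v\in H^1(\R^d)$, and $TF:=Du$ satisfies
$\|T\|\le M$.
\end{enumerate}
The adjoint problem then has the solution operator $T^*$. Since the
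coefficients are complex, they may include absorbing regions, or
untruncated perfectly matched layers that satisfy (A1).

We sweep through $\Sigma:=(0,\ell)\times\R^{d-1}$. A partition $\cP$ is
given by $0=s_0<\dots<s_J=\ell$. We put $I_j:=(s_{j-1},s_j)$ and
$|\cP|:=\max_j|I_j|$. The counterpart of \eqref{eq:mattr} is the
\emph{transparent forward sweep}
\[
 \Phi_\cP F:=\sum_{j=1}^J\chi_{I_j}T\chi_{(0,s_j)}F .
\]
Thus $\|\Phi_\cP F\|$ is the broken energy norm of the intermediate
field. For the counterpart of \eqref{eq:matlu}, let
$V_s:=\{v\in H^1(\R^d):v=0\text{ for }x>s\}$. In Section~\ref{sec:lu}
only, we assume that all ``pivots'' are invertible:
\begin{enumerate}
\item[(A3)] For each $s\in\R$ and $F\in H$ there is a unique $u_s\in V_s$
with $a(u_s,v)=\ip{F}{Dv}$ for all $v\in V_s$, and $\|Du_s\|\le M\|F\|$.
\end{enumerate}
The \emph{LU forward sweep} is then
\[
 \Psi_\cP F:=\sum_{j=1}^J\chi_{I_j}Du_{s_j}.
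\]
A dilation reduces everything to $k=1$ and replaces $\ell$ by $k\ell$. We
take $k=1$ in all proofs.

\section{Triangular truncations and factorizations}

For general operators, the logarithm in \eqref{eq:log} cannot be removed
\cite{KP}. Feischl \cite{Fe} showed that the block LU factors of matrices
with uniformly invertible leading blocks grow at most like
$J^{1/2-\varepsilon}$, for some $\varepsilon>0$ depending on the
conditioning. With a continuum of layers, even a positive invertible
operator need not have a triangular factorization \cite{La}.

For differential operators, Henry and Ramos \cite{HR} developed a
rigorous factorization by invariant embedding, with the Poisson problem
in a cylinder as the model case. The factorization is closely related to
Hadamard's variational formula, which Hedenmalm and Nieminen \cite{HN}
used to decompose the Dirichlet space of the Laplacian along a family of
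smooth curves. Our operator $K_I$ in Section~\ref{sec:lu} is an analogue
of their construction.

For rough coefficients, the strongest results known to us concern media
that are \emph{independent of $x$}. In the block diagonal case the DtN
operator is a square root, and identifying its domain was Kato's problem,
solved in all dimensions in \cite{AHLMT}. Bounded splittings of Cauchy
data and bounded layer potentials for general $x$-independent
coefficients are found in \cite{AAM,Ro}. Dependence on $x$ has been
treated as a perturbation that is small in a Carleson norm
\cite{AA,HMM}. Some restriction of this kind is needed for $L^2$
estimates on one fixed interface \cite{CFK}. Theorem~\ref{thm:main} is an
estimate in the volume, which involves all interfaces together, and it
needs no restriction on the dependence on $x$. We are not aware of an
earlier result of this type. The coefficients in our counterexample are
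those of Kenig, Koch, Pipher and Toro \cite{KKPT}.

Our proof does not use the $T(b)$ stopping time argument of \cite{AHLMT}.
It adapts an idea from stochastic homogenization, due to Armstrong and
Smart \cite{AS} and developed in \cite{AKM}: local energies are monotone
with respect to the scale, and where they are nearly stationary the
medium is nearly homogenized. We apply this idea to one arbitrary,
deterministic medium. We also borrow the div-curl argument of Murat and
Tartar \cite{Mu}, the conormal gradient of \cite{AAM}, and averaging over
dyadic grids as in \cite{NTV}. In one dimension, martingales adapted to
the coefficients were used by Coifman, Jones and Semmes \cite{CJS}.

\section{Notation and local projections}\label{sec:local}

We show in this section that, at most places and scales, local solutions
cannot distinguish a given source from one with only $d$ degrees of
freedom. Here and in Section~\ref{sec:tr}, the constant in $\lesssim$
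depends only on $d,\lambda,\Lambda$.

\subsection{Dyadic grids}

For $\tau\in[0,1)^d$ and $n\ge0$, let $\cQ_n$ consist of the cubes
$\tau+2^{-n}(z+(0,1)^d)$, $z\in\mathbb Z^d$, and let $\cI_n$ consist of
their projections to the $x$-axis. The operator $A_n$ averages over each
cube of $\cQ_n$, and $\E$ denotes the mean over $\tau$. We use the dyadic
Carleson embedding theorem in the following form. If $\gamma_n\ge0$ is
constant on the cubes of $\cQ_n$, and
$\sum_{n\ge m}\|\gamma_n\|_Q^2\le K|Q|$ for all $m\ge0$ and $Q\in\cQ_m$,
then
\begin{equation}\label{eq:carl}
 \sum_{n\ge0}\|\gamma_nA_n\varphi\|^2\le4K\|\varphi\|^2
 \qquad\text{for all }\varphi\in L^2(\R^d).
\end{equation}

For a cube $Q$, consider the closed subspace
\[
 \cG(Q):=\{\nabla h:\ h\in H^1(Q),\ \dv(\alpha^*\nabla h)=0\text{ in }Q\}
 \subset L^2(Q;\C^d).
\]
Let $\Pi_n$ act on each $Q\in\cQ_n$ as the orthogonal projection onto
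$\cG(Q)$.\footnote{On $Q$ we have $\Pi_n=P_1-B^*(BB^*)^{-1}B$, where
$P_1,P_0$ project onto $\nabla H^1(Q),\nabla H^1_0(Q)$ and
$B=P_0\alpha^*P_1$, so that $BB^*\ge\lambda^2$ on $\nabla H_0^1(Q)$. This
is strongly continuous under translations of $\alpha$. The quantities to
which we apply $\E$ are therefore measurable.} A solution in $Q$ is a
solution in every subcube, so the projections $\Pi_n$ increase with $n$.
The differences $\Delta_n:=\Pi_{n+1}-\Pi_n$ are thus mutually orthogonal
projections, and for every vector field $X\in L^2_{\rm loc}$,
\begin{equation}\label{eq:bessel}
 \sum_{n\ge m}\|\Delta_nX\|_Q^2\le\|X\|_Q^2,\qquad Q\in\cQ_m .
\end{equation}

\subsection{Equivalent local sources}

Let $b$ be the matrix field with columns $\alpha e_1,e_2,\dots,e_d$. It
is bounded, and so is its inverse, because $\det b=\alpha_{11}$. It is
chosen so that
\begin{equation}\label{eq:cauchy}
 b^*\nabla h=\bigl((\alpha^*\nabla h)_1,\ \nabla_yh\bigr)
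\end{equation}
consists of the Cauchy data of $h$ on the interfaces $x=\text{const}$.
Projections act on $b$ column by column.

\begin{lemma}\label{lem:gram}
For $Q\in\cQ_n$ and $\xi\in\C^d$ we have
$|Q||\xi|^2\lesssim\|\Pi_nb\xi\|_Q^2$.
\end{lemma}

\begin{proof}
Choose $v\in H_0^1(Q)$ such that
$\sigma:=b\xi-\Pi_nb\xi-\alpha\nabla v$ is orthogonal to
$\nabla H_0^1(Q)$. This field is also orthogonal to $\cG(Q)$, and hence
to $\nabla H^1(Q)=\nabla H^1_0(Q)+\cG(Q)$. With $p:=\xi_1e_1$ and
$p':=\xi-p$ we have
\[
 \Pi_nb\xi=\alpha(p-\nabla v)+(p'-\sigma),\qquad
 \ip{p'-\sigma}{p-\nabla v}_Q=0 .
\]
Testing with $p-\nabla v$ gives
$\lambda\|p-\nabla v\|_Q\le\|\Pi_nb\xi\|_Q$, and then also
$\|p'-\sigma\|_Q\lesssim\|\Pi_nb\xi\|_Q$. Since $\nabla v$ and $\sigma$
have mean zero, these two bounds control $p$ and $p'$.
\end{proof}

Fix $X\in L^2(\R^d;\C^d)$. On each $Q\in\cQ_n$, let $\xi_n$ be the
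constant vector minimizing $\|\Pi_n(X-b\xi)\|_Q$, and put
\[
 X_n:=X-b\xi_n,\qquad R_n:=\Pi_nX_n,\qquad g_n:=A_n(b^*\Pi_nX).
\]
We think of $b\xi_n$ as the source equivalent to $X$ at scale $2^{-n}$,
and of $R_n$ as the error that local solutions can detect. The normal
equations read $A_n(b^*\Pi_nb)\xi_n=g_n$. Together with
Lemma~\ref{lem:gram} they give
\begin{equation}\label{eq:normal}
 A_n(b^*R_n)=0,\qquad |\xi_n|\lesssim|g_n|,\qquad
 \|g_n\|\lesssim\|X\|,\qquad\|R_n\|\le\|X\| .
\end{equation}

\begin{lemma}\label{lem:incr}
For every $\tau$,
\[
 \sum_{n\ge0}\|\xi_{n+1}-\xi_n\|^2+\sum_{n\ge0}\|R_{n+1}-R_n\|^2
 \lesssim\|X\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\gamma_n:=(A_n|\Delta_nb|^2)^{1/2}$, with the Frobenius norm, and
$\nu_n:=(A_n|\Delta_nX|^2)^{1/2}$. By \eqref{eq:bessel}, the estimate
\eqref{eq:carl} holds with $K\lesssim1$, and
$\sum_n\|\nu_n\|^2\le\|X\|^2$. The function $S:=\sum_n\gamma_n\nu_n$
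satisfies $\|S\|\lesssim\|X\|$, because for $\varphi\ge0$,
\[
 \int S\varphi=\sum_n\int\nu_n\gamma_nA_n\varphi\lesssim\|X\|\|\varphi\| .
\]
Since $\Delta_n$ is an orthogonal projection on each cube of $\cQ_n$,
\[
 |A_ng_{n+1}-g_n|=\bigl|A_n\bigl((\Delta_nb)^*\Delta_nX\bigr)\bigr|
 \le\gamma_n\nu_n .
\]
Telescoping gives $|g_n|\le A_n(|g_N|+S)$ for $n\le N$. By
\eqref{eq:carl} and \eqref{eq:normal}, we get
$\sum_{n\le N}\|\gamma_n\xi_n\|^2\lesssim\|X\|^2$, uniformly in $N$. As
$\Delta_nX_n=\Delta_nX-(\Delta_nb)\xi_n$, it follows that
\begin{equation}\label{eq:dx}
 \sum_n\|\Delta_nX_n\|^2\lesssim\|X\|^2 .
\end{equation}
We now write $\Pi_{n+1}X_n$ in two ways,
\begin{equation}\label{eq:two}
 R_n+\Delta_nX_n=R_{n+1}+\Pi_{n+1}b(\xi_{n+1}-\xi_n).
\end{equation}
Both sums are orthogonal, the second one by the normal equations.
Lemma~\ref{lem:gram} therefore yields
\[
 \|\xi_{n+1}-\xi_n\|^2\lesssim
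 \|R_n\|^2-\|R_{n+1}\|^2+\|\Delta_nX_n\|^2 .
\]
Summing and using \eqref{eq:dx} bounds the increments of $\xi_n$. The
bound for the increments of $R_n$ then follows from \eqref{eq:two}.
\end{proof}

It remains to pass from the increments of $R_n$ to $R_n$ itself. We
denote by $\frac12Q$ the cube concentric with $Q$ of half its side
length.

\begin{lemma}\label{lem:divcurl}
For each $\theta>0$ there is an integer $m=m(\theta,d,\lambda,\Lambda)$
such that, for all $Q\in\cQ_n$ and $R\in\cG(Q)$,
\[
 \|R\|_{\frac12Q}^2\le\theta\|R\|_Q^2+m\|A_{n+m}(b^*R)\|_Q^2 .
\]
\end{lemma}

\begin{proof}
By scaling, let $n=0$ and $Q=(0,1)^d$. Suppose the inequality fails for
every $m$, for some coefficient $\alpha_m$ and some solution $h_m$ with
mean zero and $\|\nabla h_m\|_Q=1$. Then
$\|\nabla h_m\|^2_{\frac12Q}>\theta$ and $A_m(b_m^*\nabla h_m)\to0$. The
latter implies $b_m^*\nabla h_m\rightharpoonup0$.

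Along a subsequence, $h_m\to h$ in $L^2(Q)$,
$\nabla h_m\rightharpoonup\nabla h$, and
$\sigma_m:=\alpha_m^*\nabla h_m\rightharpoonup\sigma$ with $\dv\sigma=0$.
By \eqref{eq:cauchy}, $\sigma_1=0$ and $\nabla_yh=0$, so $\sigma$ and
$\nabla h$ are pointwise orthogonal. Take $0\le\eta\in C_c^\infty(Q)$
with $\eta=1$ on $\frac12Q$. Then
\[
 \ip{\sigma_m}{\eta\nabla h_m}=-\ip{\sigma_m}{h_m\nabla\eta}
 \longrightarrow-\ip{\sigma}{h\nabla\eta}=\ip{\sigma}{\eta\nabla h}=0 .
\]
The real part of the left side is at least $\lambda\theta$, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:res}
We have $\E\sum_{n\ge0}\|R_n\|^2\lesssim\|X\|^2$.
\end{lemma}

\begin{proof}
The field $R_{n+2}$ depends on $\tau$ only through $\cQ_{n+2}$. Given
this grid, there are $4^d$ equally likely grids $\cQ_n$. A given cube of
$\cQ_{n+2}$ lies in $\bigcup_{Q\in\cQ_n}\frac12Q$ for exactly $2^d$ of
them. Moreover, $A_{n+m}(b^*R_n)=A_{n+m}(b^*(R_n-R_{n+m}))$ by
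\eqref{eq:normal}. Lemma~\ref{lem:divcurl} thus gives
\begin{align*}
 2^{-d}\,\E\|R_{n+2}\|^2
 &=\E\sum_{Q\in\cQ_n}\|R_{n+2}\|^2_{\frac12Q}\\
 &\le2\theta\,\E\|R_n\|^2+Cm\,\E\|R_{n+m}-R_n\|^2
 +2\,\E\|R_{n+2}-R_n\|^2 .
\end{align*}
We choose $\theta=2^{-d-2}$ and sum over $n\le N$. The last two terms are
controlled by Lemma~\ref{lem:incr}. The first one is absorbed on the
left, except for $n=0,1$, where $\|R_n\|\le\|X\|$.
\end{proof}

\section{Sweeps with transparent conditions}\label{sec:tr}

\subsection{Radiation of a source out of its layer}

For an interval $I$ with right endpoint $r$ and $F\in H$, we define
\[
 N_I(F):=\sup\bigl\{|\ip{F}{Dh}_I|:\ \cL^*h=0\text{ in }\{x<r\},\
 \|Dh\|_{(-\infty,r)}\le1\bigr\}.
\]
This measures how much of the source $\chi_IF$ is felt to the right of
its layer. Clearly $N_I(F)\le\|F\|_I$, so the layers of one scale
contribute at most $\|F\|^2$ to $\sum_IN_I(F)^2$. The next theorem says
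that, on average, all scales together contribute only a constant times
more.

\begin{theorem}\label{thm:sq}
Assume (A1) with $k=1$. Let $F=(X,f)\in H$, and let $R_n$ be defined from
$X$ as above. Then for every $\tau$,
\[
 \sum_{n\ge0}\sum_{I\in\cI_n}N_I(F)^2\lesssim
 \|F\|^2+\sum_{n\ge0}\|R_n\|^2,
\]
and the mean of the right side over $\tau$ is $\lesssim\|F\|^2$.
\end{theorem}

\begin{proof}
The last statement is Lemma~\ref{lem:res}. Let $I=(r-\delta,r)\in\cI_n$,
$\delta=2^{-n}$, and let $h$ be as in the definition of $N_I$. We split
\begin{equation}\label{eq:split}
 \ip{F}{Dh}_I=\ip{f}{h}_I+\ip{X_n}{\nabla h}_I+\ip{\xi_n}{b^*\nabla h}_I .
\end{equation}
By the trace inequality $\|h\|_I\lesssim\delta^{1/2}$, which bounds the
first term. On each cube $Q\in\cQ_n$ of the slab, solve
$-\dv(\alpha^*\nabla e)=\bar qh$ with $e\in H_0^1(Q)$. Then
$\nabla(h-e)\in\cG(Q)$ and $\|\nabla e\|_Q\lesssim\delta\|h\|_Q$. Hence
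the second term is at most $\|R_n\|_I+C\delta\|X_n\|_I$.

For the third term we claim that, if $\varphi$ is constant on the cubes
of $\cQ_j$ and $0\le j\le n$, then
\begin{equation}\label{eq:slow}
 |\ip{\varphi}{b^*\nabla h}_I|\lesssim2^{-(n-j)/4}\|\varphi\|_I .
\end{equation}
On the slab, $\varphi$ is a function of $y$ alone, and we extend it
constantly in $x$. Its norm in $L^2(\R^{d-1})$ is
$\delta^{-1/2}\|\varphi\|_I$. Let $\psi$ be its mollification in $y$ at
the scale $\varepsilon:=2^{-(n+j)/2}$. The two functions differ only
within distance $\varepsilon$ of the faces of the cubes of $\cQ_j$, so
\[
 \|\varphi-\psi\|_I\lesssim(2^j\varepsilon)^{1/2}\|\varphi\|_I,\qquad
 \|\psi\|_I+\varepsilon\|\nabla_y\psi\|_I\lesssim\|\varphi\|_I .
\]
Let $\tilde I:=(r-\delta-\varepsilon,r-\delta)$, and let $\zeta(x)$ be
the hat function with $\zeta'=(\delta/\varepsilon)\chi_{\tilde I}-\chi_I$.
The components of $\zeta\psi$ belong to $V_r$. With
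$\sigma:=\alpha^*\nabla h$, the equation $a(\zeta\psi_1,h)=0$ and
integration by parts give
\[
 \ip{\zeta'\psi_1}{\sigma_1}
 =\ip{q\zeta\psi_1}{h}-\sum_{i\ge2}\ip{\zeta\partial_i\psi_1}{\sigma_i},
 \qquad
 \ip{\zeta'\psi_i}{\partial_ih}=\ip{\zeta\partial_i\psi_i}{\partial_xh}
 \quad(i\ge2).
\]
Since $\|\zeta\|_{L^2(\R)}\lesssim\delta\varepsilon^{1/2}$ and
$\varepsilon\le1$, we obtain from \eqref{eq:cauchy} that
$|\ip{\zeta'\psi}{b^*\nabla h}|\lesssim(\delta/\varepsilon)^{1/2}\|\varphi\|_I$.
The same bound holds for
$(\delta/\varepsilon)\ip{\psi}{b^*\nabla h}_{\tilde I}$ by the
Cauchy--Schwarz inequality, and hence for $\ip{\psi}{b^*\nabla h}_I$. As
$\delta/\varepsilon=2^j\varepsilon=2^{-(n-j)/2}$, this proves
\eqref{eq:slow}.

We apply \eqref{eq:slow} to each $\xi_j-\xi_{j-1}$, with $\xi_{-1}:=0$.
Then \eqref{eq:split} gives
\[
 N_I(F)\lesssim\|R_n\|_I+2^{-n/2}\bigl(\|F\|_I+\|\xi_n\|_I\bigr)
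 +\sum_{j=0}^n2^{-(n-j)/4}\|\xi_j-\xi_{j-1}\|_I .
\]
It remains to square, sum over $I$ and $n$, and use Young's inequality
for sequences, \eqref{eq:normal} and Lemma~\ref{lem:incr}.
\end{proof}

\subsection{The limit of thin layers}

We regard $\Phi_\cP$ as an operator on $H_\Sigma:=\chi_{(0,\ell)}H$ and
write $\Phi_\cP=T_\cP+B_\cP$, where
\[
 T_\cP:=\sum_{i<j}\chi_{I_j}T\chi_{I_i},\qquad
 B_\cP:=\sum_j\chi_{I_j}T\chi_{I_j}.
\]
In the language of polarized traces, $B_\cP$ collects the independent
local solves, and $T_\cP$ is the right going wave. We also define the
multiplication operator $T^0F:=\alpha_{11}^{-1}F_1e_1$.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2). There is a constant $C=C(d,\lambda,\Lambda)$ such
that, for every partition $\cP$ of $(0,\ell)$,
\begin{equation}\label{eq:main}
 \|\Phi_\cP\|+\|T_\cP\|\le CM\log(2+k\ell).
\end{equation}
As $|\cP|\to0$, the operators $B_\cP$ converge strongly to $T^0$, and the
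operators $T_\cP$ converge strongly to a limit $T^\to$. On $H_\Sigma$,
\begin{equation}\label{eq:polar}
 \chi_{(0,\ell)}T=T^\to+T^0+T^\leftarrow,
\end{equation}
where $T^\to$ and $T^\leftarrow$ obey a bound of the form
\eqref{eq:main}, and for every $s$,
\[
 \chi_{(-\infty,s)}T^\to\chi_{(s,\infty)}=0,\qquad
 \chi_{(s,\infty)}T^\leftarrow\chi_{(-\infty,s)}=0 .
\]
\end{theorem}

\begin{proof}
We first prove convergence on the dense set $\mathcal S\subset H_\Sigma$
of sources $F=(b\varphi,f)$, with $\varphi$ and $f$ smooth and compactly
supported in $\Sigma$. For such $F$ we have $T^0F=\varphi_1e_1$, and we
claim that for every interval $I$,
\begin{equation}\label{eq:thin}
 \|(T-T^0)\chi_IF\|\le C_F|I| .
\end{equation}
Let $v:=\eta(x)\int_{-\infty}^x\chi_I\varphi_1\,dx'$, where $\eta$ is
smooth, equal to one for $x\le\ell$ and to zero for $x\ge\ell+1$. Then
$Dv=\chi_I\varphi_1e_1+O(|I|)$ in $H$. Consequently, for
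$w\in H^1(\R^d)$,
\[
 \ip{\chi_IF}{Dw}-a(v,w)
 =\Bigl\langle f-\sum_{i\ge2}\partial_i\varphi_i,\,w\Bigr\rangle_I
 +O(|I|)\|Dw\|=O(|I|)\|Dw\|,
\]
by the trace inequality. Now (A2) gives \eqref{eq:thin}.

It follows that $\|(B_\cP-T^0)F\|^2\le C_F^2\sum_j|I_j|^2\to0$. Also,
$Y(s):=(T-T^0)\chi_{(0,s)}F$ is Lipschitz with values in $H$, and so it
is the integral of a bounded derivative. If $t^+$ denotes the first point
of $\cP$ to the right of $t$, dominated convergence gives
\[
 T_\cP F=\int_0^\ell\chi_{(t^+,\ell)}Y'(t)\,dt
 \longrightarrow\int_0^\ell\chi_{(t,\ell)}Y'(t)\,dt=:T^\to F .
\]

Next we bound $T^\to$. Let $I$ and $I'$ be adjacent intervals meeting at
$r$, with $I$ on the left. Define $N'_{I'}$ like $N_I$, but with
solutions of $\cL u=0$ in $\{x>r\}$. Then for $F,G\in H$,
\begin{equation}\label{eq:pair}
 |\ip{T\chi_IF}{\chi_{I'}G}|\le M\,N_I(F)\,N'_{I'}(G).
\end{equation}
Indeed, $T^*\chi_{I'}G=Dh$ with $\cL^*h=0$ in $\{x<r\}$, so the left side
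is at most $N_I(F)\|Dh\|_{(-\infty,r)}$. If $W\in H$ is supported in
$\{x<r\}$, then $TW=Du$ with $\cL u=0$ in $\{x>r\}$, and so
$|\ip{W}{Dh}|=|\ip{TW}{G}_{I'}|\le M\|W\|N'_{I'}(G)$. This proves
\eqref{eq:pair}.

Let $F\in\mathcal S$ and $G\in H_\Sigma$, and let $\cP_n$ be the
partition of $(0,\ell)$ induced by $\cI_n$. For $n\ge1$, the difference
$\ip{(T_{\cP_n}-T_{\cP_{n-1}})F}{G}$ is the sum of
$\ip{T\chi_IF}{\chi_{I'}G}$ over the pairs $I,I'\in\cI_n$ that are the
left and right halves of one interval of $\cI_{n-1}$. The partition
$\cP_0$ has at most $\ell+2$ layers. We use \eqref{eq:log} for $\cP_0$
and \eqref{eq:pair} for the differences, and let $n\to\infty$. For every
$\tau$ this gives
\[
 |\ip{T^\to F}{G}|\le M\lceil\log_2(\ell+2)\rceil\|F\|\|G\|
 +M\Bigl(\sum_IN_I(F)^2\Bigr)^{1/2}\Bigl(\sum_IN'_I(G)^2\Bigr)^{1/2},
\]
where the sums run over $\bigcup_n\cI_n$. Theorem~\ref{thm:sq} applies to
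$N'$ as well, after reflecting $x$ and exchanging $\cL$ with $\cL^*$. We
insert its bounds and average over $\tau$. The result is
$\|T^\to\|\lesssim M\log(2+\ell)$, and $T^\to$ extends to $H_\Sigma$.

Finally, let $\cP$ be arbitrary. Every refinement $\cP'$ of $\cP$
satisfies $T_\cP=T_{\cP'}-\sum_j\chi_{I_j}T_{\cP'}\chi_{I_j}$. We apply
this to the dense set of those $F\in\mathcal S$ that vanish near the
interfaces of $\cP$, and let $|\cP'|\to0$. We find
\[
 T_\cP=T^\to-\sum_j\chi_{I_j}T^\to\chi_{I_j},
\]
so $\|T_\cP\|\le2\|T^\to\|$. Since $\|B_\cP\|\le M$, this proves
\eqref{eq:main}, and convergence extends from $\mathcal S$ to $H_\Sigma$.
The strictly upper triangular parts $\chi_{(0,\ell)}T-\Phi_\cP$ then
converge too, and we call their limit $T^\leftarrow$. The two support
properties hold for every $\cP$ and pass to the limit.
\end{proof}

\subsection{Media independent of the sweeping variable}

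To show how much is contained in \eqref{eq:main}, we deduce from it the
theorem of Auscher, Hofmann, Lacey, McIntosh and Tchamitchian.

\begin{corollary}[\cite{AHLMT}]\label{cor:kato}
Let $\alpha_0(y)$ be a bounded, measurable, uniformly elliptic complex
matrix on $\R^{d-1}$, and let $P:=(1-\dv_y\alpha_0\nabla_y)^{1/2}$. Every
$g$ in the domain of $P$ lies in $H^1(\R^{d-1})$, and
$\|\nabla_yg\|\lesssim\|Pg\|$.
\end{corollary}

\begin{proof}
Take $\alpha=\operatorname{diag}(1,\alpha_0)$, $q=-1$ and $k=\ell=1$.
Then $\cL=-\partial_x^2+P^2$ is coercive. By the Fourier transform in
$x$, the source $F_1e_1$ generates the solution
$\frac12\int\sgn(x-s)e^{-|x-s|P}F_1(s)\,ds$. Choose $F_1=\eta'g+\eta Pg$
with a fixed nonzero $\eta\in C_c^\infty(0,1)$. On layer $j$, the last
component of $T_\cP F$ is then
\[
 \tfrac12\eta(s_{j-1})e^{-(x-s_{j-1})P}g .
\]
This function tends to $\frac12\eta g$ in $L^2$ as $|\cP|\to0$. Its
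$y$-gradient is part of $T_\cP F$, and by \eqref{eq:main} has norm
$\lesssim\|g\|+\|Pg\|\lesssim\|Pg\|$.
\end{proof}

The opposite inequality follows from the same estimate for $\alpha_0^*$
by the usual duality argument.

\section{Block LU sweeps and the analytic factorization}\label{sec:lu}

We now assume (A1) and (A3), and allow the constants in $\lesssim$ and
$\approx$ to depend also on $M$ and $k\ell$. For $u\in H^1(\R^d)$, define
$\pi_su\in V_s$ by $a(\pi_su,v)=a(u,v)$ for all $v\in V_s$. The
projections $\pi_s$ are uniformly bounded, and
$\pi_s\pi_t=\pi_t\pi_s=\pi_s$ for $s<t$. Moreover
$\pi_tu\rightharpoonup\pi_su$ as $t\downarrow s$, since every weak limit
solves the problem defining $\pi_su$. In particular $s\mapsto\pi_su$ is
measurable.

In $\{x<s\}$, the function $u-\pi_su$ solves the homogeneous equation
with Dirichlet data $u(s):=u(s,\cdot)$. Writing $a_s$ for the form $a$
restricted to $\{x<s\}$, the DtN operator $P(s):H^{1/2}\to H^{-1/2}$ is
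therefore given by
\begin{equation}\label{eq:dtn}
 \ip{P(s)u(s)}{v(s)}=a_s(u-\pi_su,v).
\end{equation}
The one-way operator of \cite[Section~7]{GZ} is
\[
 (Uu)(s):=(\alpha\nabla u)_1(s)-P(s)u(s),
\]
which a priori is only an element of $H^{-1/2}(\R^{d-1})$ for almost
every $s$. A dagger marks the same objects for $\cL^*$. Note that
$P^\dagger(s)=P(s)^*$.

\subsection{Hermitian media}

\begin{theorem}\label{thm:lu}
Assume (A1), (A3) and $\alpha=\alpha^*$; the coefficient $q$ may be
complex. Then $U$ and $U^\dagger$ map $H^1(\R^d)$ boundedly onto
$L^2(\Sigma)$. For $u,v\in H^1(\R^d)$ and $I=(s,t)\subset(0,\ell)$,
\begin{gather}
 \|D(\pi_t-\pi_s)u\|\approx\|Uu\|_I,\label{eq:iso}\\
 a\bigl((\pi_t-\pi_s)u,v\bigr)=\ip{\alpha_{11}^{-1}Uu}{U^\dagger v}_I .
 \label{eq:fact}
\end{gather}
Furthermore $\|\Psi_\cP\|\lesssim1$ for all partitions, and
$\Psi_\cP F\to\alpha_{11}^{-1}(Uu_\ell)e_1$ in $H_\Sigma$ as $|\cP|\to0$.
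\end{theorem}

\begin{proof}
For any interval $I=(s,t)$ of length at most $\ell$, let
\[
 Z_I:=(\pi_t-\pi_s)H^1(\R^d)
 =\{z\in V_t:\ a(z,v)=0\text{ for all }v\in V_s\}.
\]

\emph{Step 1: there is $\theta>0$ with $\|z\|\lesssim|I|^\theta\|Dz\|$
for $z\in Z_I$.} We may assume $|I|\le1$. Let $\psi\in V_t$ satisfy
$a(v,\psi)=\ip{v}{z}$ for all $v\in V_t$. Then $\|D\psi\|\lesssim\|z\|$,
and $\dv(\alpha\nabla\psi)$ has $L^2$ norm $\lesssim\|z\|$ in $\{x<t\}$.
Put $e(\rho):=\|\nabla\psi\|^2_{(t-\rho,t)}$, and let $\eta_\rho(x)$
increase linearly from $0$ at $t-2\rho$ to $1$ at $t-\rho$, being
constant elsewhere. We test the equation with $\eta_\rho\psi$ and use
$\|\psi\|_{(t-2\rho,t)}\le2\rho\,e(2\rho)^{1/2}$. This gives
\[
 e(\rho)\le C\bigl(e(2\rho)-e(\rho)\bigr)+\tfrac12e(2\rho)+C\rho^2\|z\|^2 .
\]
We add $Ce(\rho)$ to both sides and iterate, as in the classical
hole-filling argument, to get $e(\rho)\lesssim\rho^{2\theta}\|z\|^2$. For
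$\rho=|I|$ we have $(1-\eta_\rho)\psi\in V_s$, and hence
\[
 \|z\|^2=a(z,\eta_\rho\psi)\lesssim\|Dz\|\,e(2\rho)^{1/2}
 \lesssim|I|^\theta\|Dz\|\|z\| .
\]

\emph{Step 2: if $I$ is cut into $2^n$ equal intervals $I_j$, and
$z_j\in Z_{I_j}$, then}
\begin{equation}\label{eq:quasi}
 \Bigl\|D\sum_jz_j\Bigr\|^2\approx\sum_j\|Dz_j\|^2 .
\end{equation}
Since $\alpha$ is Hermitian,
$a^\circ(u,v):=\ip{\alpha\nabla u}{\nabla v}+\ip{u}{v}$ is an inner
product equivalent to that of $H^1$. Let $z',z''$ belong to the spaces of
the left and right halves of an interval of length $\delta$. Then
$a(z'',z')=0$, so $a^\circ(z'',z')=\ip{(q+1)z''}{z'}$. By Step~1,
\[
 a^\circ(z'+z'',z'+z'')
 =\bigl(1+O(\delta^{2\theta})\bigr)
 \bigl(a^\circ(z',z')+a^\circ(z'',z'')\bigr).
\]
The product of these factors over all small dyadic scales converges. On
the boundedly many remaining scales we use that $z'$ is obtained from
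$z'+z''$ by one of the projections $\pi_r$. This proves \eqref{eq:quasi}.

\emph{Step 3: a right inverse of $U$.} For $\varphi\in C_c^\infty(\R^d)$
define
\[
 K_I\varphi:=\int_I\pi_r\varphi\,dr-|I\cap(x,\infty)|\,\varphi .
\]
This function lies in $Z_I$, is additive in $I$, and satisfies
\begin{equation}\label{eq:DK}
 DK_I\varphi
 =\chi_I\varphi e_1-\int_I\chi_{(-\infty,r)}D(\varphi-\pi_r\varphi)\,dr
 =\chi_I\varphi e_1+O(|I|)\quad\text{in }H .
\end{equation}
Applying \eqref{eq:quasi} to $z_j=K_{I_j}\varphi$ and letting
$n\to\infty$ gives $\|DK_I\varphi\|\lesssim\|\varphi\|_I$. The same holds
for $K_I^\dagger$. By \eqref{eq:dtn} and \eqref{eq:DK},
\begin{equation}\label{eq:dual}
 a(K_I\varphi,v)=\ip{\varphi}{U^\dagger v}_I,\qquad
 a(u,K_I^\dagger\varphi)=\ip{Uu}{\varphi}_I .
\end{equation}
Thus $U$ and $U^\dagger$ are bounded from $H^1$ into $L^2$ of the slab,
and $K_I$ and \eqref{eq:dual} extend to $\varphi\in L^2$. Since
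$K_I^\dagger\varphi\in Z_I^\dagger$, we may replace $u$ by
$(\pi_t-\pi_s)u$ in $a(u,K_I^\dagger\varphi)$. Hence
$Uu=U(\pi_t-\pi_s)u$ on the slab, which gives one inequality in
\eqref{eq:iso}.

The form $a$ vanishes on $Z_{I_i}\times Z^\dagger_{I_j}$ for $i\ne j$.
For $\varphi,\psi\in C_c^\infty(\R^d)$, \eqref{eq:DK} therefore yields
\[
 a(K_I\varphi,K_I^\dagger\psi)
 =\sum_j\Bigl(\ip{\alpha_{11}\varphi}{\psi}_{I_j}+O(|I_j|^{3/2})\Bigr).
\]
Letting $n\to\infty$, we conclude that $UK_I\varphi=\alpha_{11}\varphi$
on the slab. In particular $U$ is onto, and so is $U^\dagger$.

\emph{Step 4: the other inequality in \eqref{eq:iso}.} It suffices to
consider $u$ with $f:=\cL u\in L^2$. These functions form the domain of
the operator associated with $a^\circ$, which is dense in $H^1$. For
almost every $r$, Green's formula in $\{x>r\}$ and \eqref{eq:dtn} give,
for all $\delta>0$ and $v\in V_{r+\delta}$,
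\[
 a\bigl((\pi_{r+\delta}-\pi_r)u,v\bigr)
 =\ip{f}{v}_{(r,r+\delta)}-\ip{(Uu)(r)}{v(r)} .
\]
Here $\|v\|_{(r,r+\delta)}\le\delta\|Dv\|$ and
$\|v(r)\|\le\delta^{1/2}\|Dv\|$. By (A3),
\begin{equation}\label{eq:one}
 \|D(\pi_{r+\delta}-\pi_r)u\|
 \le M\bigl(\delta\|f\|_{(r,r+\delta)}+\delta^{1/2}\|(Uu)(r)\|\bigr).
\end{equation}
Let $\delta=2^{-n}|I|$. For almost every $\rho\in(0,\delta)$,
\eqref{eq:quasi} and \eqref{eq:one} show that
\[
 \|D(\pi_{t+\rho}-\pi_{s+\rho})u\|^2\lesssim\delta^2\|f\|^2
 +\delta\sum_{j=0}^{2^n-1}\|(Uu)(s+\rho+j\delta)\|^2 .
\]
The mean of the last term over $\rho$ is $\|Uu\|_I^2$. We choose $\rho$
for which it does not exceed its mean, and let $n\to\infty$. Weak right
continuity of $\pi_r$ then proves \eqref{eq:iso}.

\emph{Step 5: conclusion.} By \eqref{eq:iso}, $U$ is injective from $Z_I$
to $L^2$ of the slab. Hence $(\pi_t-\pi_s)u=K_I(\alpha_{11}^{-1}Uu)$, and
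\eqref{eq:dual} gives \eqref{eq:fact}. Now let $I_j$ be the layers of any
partition $\cP$, and put $\varphi:=\alpha_{11}^{-1}Uu_\ell$. On layer $j$
we have $u_{s_j}=(\pi_{s_j}-\pi_{s_{j-1}})u_\ell$, so
\[
 \Psi_\cP F=\sum_j\chi_{I_j}DK_{I_j}\varphi .
\]
The right side has norm $\lesssim\|\varphi\|_{(0,\ell)}\lesssim\|F\|$. By
\eqref{eq:DK} it tends to $\varphi e_1$ for smooth $\varphi$, and by
density for all $\varphi\in L^2(\Sigma)$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:lu}, we have
$a(u,v)=\ip{\alpha_{11}^{-1}Uu}{U^\dagger v}_{(0,\ell)}$ for
$u,v\in H_0^1(\Sigma)$. For $g,g'\in H^1(\R^{d-1})$, the function
$s\mapsto\ip{P(s)g}{g'}$ is absolutely continuous on $[0,\ell]$ and
satisfies almost everywhere the Riccati equation
\[
 \frac{d}{ds}\ip{P(s)g}{g'}
 =\int_{\{x=s\}}\Bigl(\alpha\nabla g\cdot\overline{\nabla g'}
 -qg\overline{g'}-\alpha_{11}^{-1}\,Ug\,\overline{U^\dagger g'}\Bigr)dy,
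\]
where $g$ and $g'$ are regarded as independent of $x$.
\end{corollary}

\begin{proof}
For $u\in H_0^1(\Sigma)$ we have $\pi_0u=0$ and $\pi_\ell u=u$, so the
first claim is \eqref{eq:fact}. For the second, take $u=g$ and $v=g'$ in
$\Sigma$, and insert $a(\pi_su,v)=a_s(u,v)-\ip{P(s)g}{g'}$ into
\eqref{eq:fact}.
\end{proof}

\begin{remark}
Bi-Lipschitz changes of variables of $\R^d$ preserve (A1), (A2) and the
Hermitian property, up to the values of the constants.
Theorems~\ref{thm:main} and~\ref{thm:lu} thus apply also in curvilinear
coordinates that are merely bi-Lipschitz, with (A3) imposed on the curved
half-spaces.
\end{remark}

\subsection{A nonsymmetric medium}

\begin{theorem}\label{thm:blow}
Let $0<\beta<\frac12$, $d=2$, $k=1$, $\ell=2$, $q=-1$, and
\[
 \alpha=\begin{bmatrix}1&\mu\sgn y\\-\mu\sgn y&1\end{bmatrix},\qquad
 \mu:=\cot\frac{\beta\pi}{2}.
\]
Then (A1)--(A3) hold with $\lambda=M=1$. There are
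$f\in C_c^\infty(\Sigma)$ and $c>0$ such that, for $F=(0,f)$ and the
uniform partition into $J\ge8$ layers,
\[
 \|\Psi_\cP F\|\ge cJ^{1/2-\beta},
\]
whereas $\|\Phi_\cP F\|$ is bounded independently of $J$. Moreover, the
solution of $\cL u=f$ has $(Uu)(s)\notin L^2(\R)$ for almost every
$s\in(1,\frac32)$.
\end{theorem}

\begin{proof}
The assumptions follow from $\operatorname{Re}a(u,u)=\|Du\|^2$, and the
bound on $\Phi_\cP$ is Theorem~\ref{thm:main}.

Away from $y=0$ we have $\dv(\alpha\nabla u)=\Delta u$. The jump of the
normal flux across $y=0$ is $[\partial_yu]-2\mu\,\partial_xu$. In the
half-plane $x<0$, write $(x,y)=(-r\cos\vartheta,r\sin\vartheta)$ with
$|\vartheta|<\frac\pi2$, and let
\[
 \psi_0:=r^\beta\sin\bigl(\beta(\tfrac\pi2-|\vartheta|)\bigr).
\]
This function is positive, vanishes on $x=0$, and is harmonic for
$y\ne0$. Its flux jump is
$-2\beta r^{\beta-1}(\cos\frac{\beta\pi}2-\mu\sin\frac{\beta\pi}2)=0$.

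Let $\eta$ be smooth, with $\eta=1$ on $[0,\frac14]$ and $\eta=0$ on
$[\frac12,\infty)$. The flux jump of $\eta(r)\psi_0$ is a smooth function
$g(x)$ supported in $[-\frac12,-\frac14]$. Therefore
\[
 \psi:=\eta(r)\psi_0-\tfrac12g(x)|y|\eta(|y|)\in V_0
\]
has no flux jump and equals $\psi_0$ for $r\le\frac14$. In $\{x<0\}$,
$\cL\psi$ is a bounded function supported in
$[-\frac12,0]\times[-\frac12,\frac12]$.

Choose $0\le f\in C_c^\infty(\Sigma)$ with $f\ge\sup_{x<0}|\cL\psi|$ on
$[\frac12,\frac32]\times[-\frac12,\frac12]$. For $s\in[1,\frac32]$, the
real function $w:=\psi(\cdot-s,\cdot)-u_s\in V_s$ then satisfies
$\|Dw^+\|^2=a(w,w^+)\le0$. Thus $u_s\ge\psi(\cdot-s,\cdot)$, and for
$\delta\le\frac14$ the Poincar\'e inequality gives
\begin{equation}\label{eq:lower}
 \|\partial_xu_s\|^2_{(s-\delta,s)}
 \ge\delta^{-2}\|u_s\|^2_{(s-\delta,s)}
 \ge\delta^{-2}\int_{r<\delta}\psi_0^2=c'\delta^{2\beta}.
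\end{equation}
At least $\lfloor J/4\rfloor$ of the points $s_j$ lie in $[1,\frac32]$.
Summing \eqref{eq:lower} over them with $\delta=2/J$ proves the lower
bound.

The derivation of \eqref{eq:one} did not use symmetry. For almost every
$s\in(1,\frac32)$, finiteness of $\|(Uu)(s)\|$ would therefore imply
$\|Du_{s+\delta}\|_{(s,s+\delta)}=O(\delta^{1/2})$. This contradicts
\eqref{eq:lower} at $s+\delta$ as $\delta\to0$.
\end{proof}

Since $\beta$ can be arbitrarily small, the exponent in the elementary
bound $M\sqrt J$ of Section~\ref{sec:two} cannot be lowered uniformly
over all elliptic media.

\section{Conclusions}

The condition on the right of the layers has no effect on the exactness
of an optimal double sweep, but it can decide whether the intermediate
field has a limit. With transparent conditions, the limit exists in every
bounded, uniformly elliptic medium for which the problem is well posed.
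The splitting \eqref{eq:polar} into polarized waves thus needs no
regularity of the medium in any direction. With Dirichlet conditions and
uniformly well-posed half-space problems, the limit and the analytic
factorization exist for Hermitian media, and can fail otherwise.

Our results concern the continuous problem in the whole space with exact
DtN operators. The bound \eqref{eq:main} improves on \eqref{eq:log} only
when there are many layers per wavelength, and its constant is not
explicit, because Lemma~\ref{lem:divcurl} uses compactness. We do not
know whether the factor $\log(2+k\ell)$ is necessary, or whether
Theorem~\ref{thm:lu} persists under small non-Hermitian perturbations of
$\alpha$.

\end{document}
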